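# Distributed Resilient Fixed-Time Cooperative Output Regulation of Unknown Linear MASs of Bounded Order over Directed Graphs under DoS Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-time cooperative output regulation under zero-topology denial-of-service attacks of limited duration is shown to be achievable without a model of the agents or the exosystem. A finite-dimensional hybrid output-feedback controller is built from bounds on the system orders, the expression of each regulated output in terms of measured outputs, and one free parameter $h>0$. It works for all controllable and observable linear agents with solvable regulator equations, every observable exosystem, and every directed graph rooted at the exosystem. From any initial state, the regulated outputs are zero after time $T^*+O(h)$, where $T^*$ is the longest admissible initial blackout. In general, no controller attains $T^*$. When the exogenous signal is zero, the closed loop is fixed-time stable at the origin, apart from its clocks and other logic variables. Measurements and computations are assumed exact.

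**Index Terms:** Cooperative output regulation, fixed-time control, unknown dynamics, output feedback, denial-of-service attacks.

## I. Introduction

In cooperative output regulation (COR), the members of a multi-agent system (MAS) must track or reject signals from an exosystem that only some of them can access [2]. The remaining agents depend on a network, which denial-of-service (DoS) attacks can interrupt [3].

Several recent designs guarantee a settling time that is independent of the initial states despite such attacks. Practical fixed-time COR is obtained for uncertain nonlinear agents over undirected graphs in [4]. Exact fixed-time COR is obtained for linear agents over detail-balanced graphs in [5]. The closest work is that of Cao, Liu, Zhang and Feng [1, Theorem 2], which covers every directed graph rooted at the exosystem. It needs exact models, the full states of the agents and the exosystem, and gains satisfying three inequalities that involve the graph and the attack parameters.

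Related designs also rely on models. The finite-time observer in [6] tolerates asynchronous attacks, but the leaders supply the exosystem matrices. Without attacks, prescribed-time output feedback for known linear systems is developed in [7], [8].

Unknown agents are treated by data-driven COR designs, with attacks in [9] and by output feedback in [10]. A single unknown plant with an unknown exosystem is considered in [11]. For single plants, an order bound suffices for asymptotic adaptive stabilization [12], while state feedback permits finite-time identification [13] and fixed-time model reference control [14]. We know of no earlier controller that achieves exact fixed-time COR by output feedback for general unknown linear agents and an unknown exosystem.

This paper constructs one. The main difficulty is Lyapunov stability. With no bound on the parameters, arbitrarily small initial data in an identifier can produce an arbitrarily bad model, and hence a large input. We prevent this with an identifier that, from any initial state, either returns the true signal or returns nothing. Under Assumptions 1–5 below, and with exact measurements and computations, the contributions are as follows.

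(i) A distributed observer reconstructs the output of an unknown exosystem in a fixed time. It needs no knowledge of the graph or the attack parameters (Theorem 1).

(ii) One output-feedback controller solves the fixed-time COR problem for all admissible systems within the given order bounds (Theorem 2). The agents may be unstable, non-square and non-minimum-phase. Every system covered by [1, Theorem 2] is included, and no gain condition remains.

(iii) The controllability and observability assumptions on the agents are necessary. The settling time can be brought arbitrarily close to a worst-case lower bound that holds even with known models (Theorem 3).

The construction borrows several ideas: identification by repeated integration [15], least squares at triggering instants [13], excitation that vanishes with the error [16], self-stabilizing hop counts [17], and steering by polynomial inputs [18].

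## II. Preliminaries and Problem Statement

### A. Graph Theory

The network is a directed graph $\mathcal G$ with nodes $0,1,\dots,N$, where node $0$ is the exosystem. Let $\mathcal N_i$ be the set of nodes from which agent $i$ receives. Let $D_i$ be the length of a shortest directed path from $0$ to $i$, and put $D=\max_iD_i$.

### B. DoS Attacks

We use the zero-topology model of [1], with initial time $0$. All links are available when $\vartheta(t)=1$ and blocked when $\vartheta(t)=0$. The signal $\vartheta$ is right-continuous and switches finitely often on bounded intervals. No dwell time is assumed. Local measurements are unaffected, and an agent can tell whether it is receiving.

The attacked and attack-free parts of $[0,t]$ have lengths $|\Pi_D(0,t)|$ and $|\Pi_N(0,t)|$, respectively.

### C. Notations and Definitions

Write $\partial=d/dt$, and let $\chi_A$ be the characteristic polynomial of a matrix $A$.

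A vector signal $f$ has *order at most $L$* if $\chi(\partial)f=0$ for a real monic scalar polynomial $\chi$ of degree at most $L$. Such a signal is analytic. It is zero if its derivatives of orders $0,\dots,L-1$ vanish at one instant, so identities between such signals reduce to finitely many linear equations. The monic annihilator of least degree is the *minimal polynomial* of $f$. It divides every annihilator and equals $1$ for $f=0$.

A *generator of order at most $L$* stores a monic polynomial $\chi$ of degree $r\le L$ and integrates $\chi(\partial)f=0$, with state $\mathrm{col}(f,\dots,f^{(r-1)})$. We say that it *holds* the signal $f$.

A *recorder of order $L$* has an input $f(t)\in\mathbb R^p$, a unit-rate clock $s$, and the dynamics
$$
\begin{gathered}
\dot\phi_1=f,\qquad \dot\phi_k=\phi_{k-1}\ \ (2\le k\le L),\qquad \dot\Omega=Z^TZ,\\
Z=[\,f,\ \phi_1,\dots,\phi_L,\ I_p,\ sI_p,\dots,s^{L-1}I_p\,].
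\end{gathered}\tag{1}
$$
The state $\Omega$ ranges over the positive semi-definite matrices. Its lower right $pL\times pL$ block integrates only powers of $s$ and is called its *clock block*. *Clearing* the recorder sets $\Omega$ and all $\phi_k$ to zero.

When read, the recorder *accepts* if $\Omega\alpha=0$ for some vector
$$\alpha=\mathrm{col}(1,a_1,\dots,a_L,b_0,\dots,b_{L-1}),\qquad a_k\in\mathbb R,\ b_k\in\mathbb R^p.$$
It then returns $\hat f=\hat\phi^{(L)}$, where $\hat\phi$ solves
$$
\hat\phi^{(L)}+\sum_{k=1}^La_k\hat\phi^{(L-k)}+\sum_{k=0}^{L-1}b_ks^k=0,\tag{2}
$$
with $\hat\phi^{(L-k)}=\phi_k$, $1\le k\le L$, at the reading instant.

The *logic variables* of our controller are its clocks, clock blocks, hop counts, parent indices and generator polynomials. All its other states, together with the states of the agents, form a vector $\xi$.

**Definition 1.** The closed loop is *globally fixed-time stable at the origin* if there is $T>0$ with the following property. For each initial value of the logic variables there is a class-$\mathcal K$ function $\gamma$ such that, for all $\xi(0)$ and all admissible attacks,
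$$\|\xi(t)\|\le\gamma(\|\xi(0)\|)\quad(t\ge0),\qquad \xi(t)=0\quad(t\ge T).$$

For a controller without logic variables, this implies the stability property in [1].

### D. Problem Statement

Agent $i\in\{1,\dots,N\}$ and the exosystem are described by
$$
\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad y_i=\bar C_ix_i+\bar F_iv,\qquad e_i=C_ix_i+F_iv,\tag{3}
$$
$$
\dot v=Sv,\qquad y_0=C_0v,\tag{4}
$$
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $v\in\mathbb R^q$. Agent $i$ measures $y_i$, and $e_i$ is its regulated output. The exosystem transmits only $y_0$.

**Resilient Fixed-Time COR Problem.** Find a distributed controller and a time $T$ such that $e_i(t)=0$ for all $i$, all $t\ge T$, all initial states and all admissible attacks. When $v\equiv0$, the closed loop must also satisfy Definition 1.

**Assumption 1.** There are $\nu_d>0$ and $p_d>1$ such that $|\Pi_D(0,t)|\le\nu_d+t/p_d$ for all $t\ge0$.

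**Assumption 2.** Every agent is reachable from node $0$ in $\mathcal G$.

**Assumption 3.** For each $i$ there are $\Pi_i,\Gamma_i$ with
$$
A_i\Pi_i+B_i\Gamma_i+E_i=\Pi_iS,\qquad C_i\Pi_i+F_i=0.\tag{5}
$$

**Assumption 4.** The pair $(C_0,S)$ is observable. Agent $i$ knows bounds $\bar n\ge n_i$ and $\bar q\ge q$, and matrices $G_i,H_i$ such that $e_i=G_iy_i+H_iy_0$ for all $(x_i,v)$.

**Assumption 5.** Each $(A_i,B_i)$ is controllable and each $(\bar C_i,A_i)$ is observable.

**Remark 1.** Assumptions 1–3 are those of [1]. Assumptions 4–5 hold automatically in the setting of [1], where $y_i=x_i$, $y_0=v$, $G_i=C_i$ and $H_i=F_i$. Beyond Assumption 4, the controller knows nothing about the matrices in (3)–(5), not even bounds on their entries.

Put
$$
\kappa=1-\frac1{p_d},\qquad T^*=\frac{\nu_d}{\kappa}.\tag{6}
$$
Assumption 1 then reads $|\Pi_N(0,t)|\ge\kappa(t-T^*)$.

Both parts of the design rest on the next lemma.

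**Lemma 1.** Let a recorder of order $L$ run on $[t_1,t_2]$, $t_1<t_2$, with a bounded piecewise continuous input $f$, and let it be read at $t_2$.

(i) Whatever its state at $t_1$, if it accepts, then $\hat f$ has order at most $L$ and $\hat f=f$ almost everywhere on $[t_1,t_2]$.

(ii) If it is cleared at $t_1$ and $f$ has order at most $L$ on $(t_1,t_2)$, then it accepts.

***Proof:*** (i) Acceptance gives
$$
0=\alpha^T\Omega(t_2)\alpha=\alpha^T\Omega(t_1)\alpha+\int_{t_1}^{t_2}\|Z\alpha\|^2dt.
$$
Both terms are nonnegative, so $Z\alpha=0$ almost everywhere. Thus $\phi_L$ solves (2) with the same terminal data as $\hat\phi$, and uniqueness gives $\hat f=f$ almost everywhere. Differentiating (2) $L$ times shows that $a(\lambda)=\lambda^L+\sum_ka_k\lambda^{L-k}$ annihilates $\hat f$.

(ii) Choose the $a_k$ so that $a(\partial)f=0$. The $L$th derivative of $f+\sum_ka_k\phi_k$ is then zero, so this function is a polynomial in $s$ of degree below $L$. Suitable $b_k$ give $Z\alpha=0$, and hence $\Omega(t_2)\alpha=0$. ∎

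## III. Main Results

We design the observer first and the control law second, and then examine the limits of any design. Fix any $h>0$. All signals are right-continuous, and all updates start from left limits.

### A. Distributed Resilient Fixed-Time Observer

Set $\eta_0=y_0$ and $d_0=0$. Agent $i$ maintains:

- a clock $\sigma_i\in[0,h)$ with $\dot\sigma_i=\vartheta(t)$;
- a positive integer hop count $d_i$ and a parent $j_i\in\mathcal N_i$;
- a generator of order at most $\bar q$, with polynomial $\chi_i$ and output $\eta_i$;
- a recorder of order $\bar q$, with clock $\sigma_i$ and input $\eta_{j_i}$, which is kept cleared during attacks.

The agent transmits only $\eta_i(t)$ and $d_i$. When $\sigma_i$ reaches $h$, the agent *ticks* and performs three steps.

**(O1)** Read the recorder. If it accepts, load the returned signal and its minimal polynomial into the generator.

**(O2)** Choose $j_i\in\mathcal N_i$ with the least hop count, breaking ties by a fixed rule, and set $d_i:=d_{j_i}+1$.

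**(O3)** Clear the recorder and set $\sigma_i:=0$.

Every tick is immediately preceded by an attack-free interval, so the values used in these steps have been received.

**Theorem 1.** Suppose that Assumption 2 holds and $q\le\bar q$. For every attack signal and every initial state, the observer has the following properties.

(i) At every instant, each generator holds $y_0$ or one of the $N$ signals held initially. Its polynomial divides $\chi_S$ or one of the $N$ initial polynomials.

(ii) Once $|\Pi_N(0,t)|\ge2Dh$, every generator holds $y_0$ with its minimal polynomial. Under Assumption 1, this is the case for all
$$t\ge t_o:=T^*+\frac{2Dh}{\kappa}.$$

***Proof:*** See Appendix B.

### B. Distributed Resilient Fixed-Time Controller

We describe the control law of one agent and omit its index. Thus $\chi$ and $\eta$ denote the current contents of its observer generator. Put
$$
K=2\bar n+3\bar q,\qquad L=\bar n+2\bar q+mK,\qquad \psi(s)=\mathrm{col}(s^{K-1},s^{2K-1},\dots,s^{mK-1}).
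$$
The control law maintains:

- a clock $s\in[0,3h)$ with $\dot s=1$;
- a generator of order at most $\bar q$, with polynomial $\chi_f$ and output $z=\mathrm{col}(u_f,y_f)$, which represents the intended steady state;
- a number $\rho\ge0$, and the coefficients of an $\mathbb R^m$-valued polynomial $w$ of degree below $2\bar n$;
- a recorder of order $L$, with clock $s$ and input $y$, which runs only while $s\in[h,2h)$.

Each cycle of $s$ consists of a test slot, a probing slot and a steering slot:
$$
u=\begin{cases}
u_f,&0\le s<h,\\
u_f+\rho\,\psi(s),&h\le s<2h,\\
u_f+w(s),&2h\le s<3h.
\end{cases}\tag{7}
$$
During the test slot,
$$
\dot\rho=\|y-y_f\|+\|Gy+H\eta\|+\|\chi(\partial)z\|,\tag{8}
$$
and $\dot\rho=0$ in the other slots. The derivatives of $z$ are obtained from its generator, so no measurement is differentiated.

There are two updates. In describing them, we regard signals as functions of $s$, continued past $3h$ without reset.

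**(C1)** When $s$ reaches $2h$, do nothing unless $\rho>0$ and the recorder accepts. In that case let $\hat y$ be the returned signal, put $u_p=u_f+\rho\psi$, and proceed as follows.

*(a) Identification.* Find a monic scalar polynomial $a$ of degree $\bar n+\bar q$ and a polynomial matrix $\Lambda$ of lower degree such that
$$
a(\partial)\hat y=\Lambda(\partial)u_p.\tag{9}
$$
Let $\Phi$ be the impulse response of $\Lambda/a$. For a future input $u$, define
$$
\mathcal Y[u](s)=\hat y(s)+\int_{2h}^s\Phi(s-r)\big(u(r)-u_p(r)\big)\,dr.\tag{10}
$$

*(b) Planning.* Seek a polynomial $w^+$ of degree below $2\bar n$ and a solution $z^+=\mathrm{col}(u^+,y^+)$ of $\chi(\partial)z^+=0$ such that
$$
\mathcal Y\big[u^++w^+\mathbf 1_{[2h,3h)}\big]=y^+,\qquad Gy^++H\eta=0\qquad\text{on }[3h,\infty).\tag{11}
$$
The unknown vector $\zeta$ consists of the coefficients of $w^+$ and the generator state of $z^+$ at $s=2h$. If (11) is solvable, take the solution of least Euclidean norm and set $(w,\chi_f,z):=(w^+,\chi,z^+)$. Otherwise change nothing.

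**(C2)** When $s$ reaches $3h$, set $s$, $\rho$ and $w$ to zero and clear the recorder.

The clocks of different agents need not be synchronized. The main result is the following.

**Theorem 2.** Consider the MAS (3)–(4) under Assumptions 1–5. For every $h>0$, the controller given by (O1)–(O3), (7)–(8) and (C1)–(C2) solves the resilient fixed-time COR problem, with settling time at most
$$
t_a=T^*+\Big(\frac{2D}{\kappa}+6\Big)h.\tag{12}
$$
More precisely, the following statements hold for all initial states of the MAS and the controller.

(i) For $t\ge t_a$, one has $e_i(t)=0$, $x_i(t)=\Pi_i^*v(t)$ and $u_i(t)=\Gamma_i^*v(t)$. The constant matrices $\Pi_i^*,\Gamma_i^*$ may depend on the trajectory.

(ii) If $v\equiv0$, then $\xi(t)=0$ for $t\ge t_a$.

(iii) With $\delta=\|\xi(0)\|+\|v(0)\|$,
$$
\|x_i(t)\|+\|u_i(t)\|\le c\,\delta,\qquad \|\xi(t)\|\le c\,(\delta+\delta^2),\qquad 0\le t\le t_a.\tag{13}
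$$
The constant $c$ depends on the MAS, the design parameters, $t_a$ and the initial generator polynomials. It does not depend on the attack signal or on any other initial value.

***Proof:*** *Step 1: every executed identification is correct.*

Suppose that $\rho>0$ and the recorder accepts in (C1). This may happen in the first, incomplete cycle, or before the observer has converged.

The input has equalled $u_p$ on an interval of positive length ending at $s=2h$. The response of (3)–(4) to $u_p$ is annihilated by $\lambda^{mK}\chi_A\chi_S\chi_f$, so it has order at most $L$. By Lemma 1(i) and analyticity, $\hat y$ is the output that the agent would produce if $u_p$ were continued.

By Lemma 2 in Appendix A, (9) is solvable and every solution gives $\Phi(t)=\bar Ce^{At}B$. By superposition,
$$
\mathcal Y[u]\ \text{is the true future output under the input }u.\tag{14}
$$

The residual of (9) has order at most $L$. On $[3h,\infty)$, the residuals of (11) are annihilated by $\chi_A\chi_S\chi$, so they have order at most $\bar n+2\bar q$. Hence (9) and (11) are finite systems of linear equations.

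Only finitely many updates occur in bounded time. Between them, the dynamics are a cascade of linear systems and integrators. Solutions therefore exist for all $t\ge0$.

*Step 2: regulation.*

Let $\mu$ be the minimal polynomial of $y_0$. By Theorem 1, $\eta=y_0$ and $\chi=\mu$ from $t_o$ on. Since $C_0e^{St}\mu(S)v(0)\equiv0$ and $(C_0,S)$ is observable, $\mu(\partial)v=0$. Thus $\mu$ is also the minimal polynomial of $v$.

Call the agent *settled* if applying $u=u_f$ from the present instant on would give
$$
y=y_f,\qquad Gy+Hy_0=0,\qquad \mu(\partial)z=0\tag{15}
$$
for all future time. Suppose that it is settled at the start of a cycle after $t_o$. By (C2) and (8), $\rho$ and $w$ stay zero, and (C1) does nothing. The agent therefore remains settled forever, with $e=0$.

Consider the cycle that starts in $(t_o,t_o+3h]$.

Case I: $\rho=0$ at $s=h$. By (8), the identities (15) hold on the test slot, and they extend by analyticity. The input remains $u_f$, so the agent is settled.

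Case II: $\rho>0$ at $s=h$. The recorder starts the probing slot cleared, so it accepts by Lemma 1(ii). To see that (11) is solvable, take
$$u^+=\Gamma v,\qquad y^+=(\bar C\Pi+\bar F)v.$$
Both signals are annihilated by $\mu$, and $Gy^++Hy_0=(C\Pi+F)v=0$. Under $u=u^++w^+$, equation (5) shows that $\tilde x=x-\Pi v$ obeys
$$\dot{\tilde x}=A\tilde x+Bw^+.$$
By Lemma 3 in Appendix A, some $w^+$ of degree below $2\bar n$ makes $\tilde x=0$ at $s=3h$. The input $u^+$ then keeps $\tilde x=0$, so (11) holds by (14).

The controller may select another solution of (11). By (14), every solution leaves the agent settled at the end of the cycle.

In both cases, (15) holds and $e=0$ for $t\ge t_o+6h=t_a$.

*Step 3: the steady state.*

For $t\ge t_a$, the polynomial $\mu$ annihilates $u$, $y$ and $v$. Thus $\bar x=\mu(\partial)x$ satisfies $\dot{\bar x}=A\bar x$ and $\bar C\bar x=0$. Observability gives $\mu(\partial)x=0$.

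The components of $v$ span a $\partial$-invariant space of scalar solutions of $\mu(\partial)f=0$. On this space $\partial$ has minimal polynomial $\mu$, so its dimension is at least $\deg\mu$. It is therefore the whole solution space. Every component of $x$ and $u$ is thus a constant linear combination of the components of $v$. This proves (i).

If $v\equiv0$, then $\mu=1$, so $x$, $z$, $\eta$, $\rho$ and $w$ are zero for $t\ge t_a$. The local recorder is cleared at the end of the cycle considered in Step 2 and receives zero input afterwards. By Appendix B, each observer recorder is cleared by time $t_o$ and thereafter receives only $y_0=0$. All recorder states outside the clock blocks are therefore zero. This proves (ii).

*Step 4: the transient bound.*

Let $\mathcal P$ be the finite set of monic real divisors of $\chi_S$ and of the initial generator polynomials. By Theorem 1(i) and (C1), every stored generator polynomial lies in $\mathcal P$. Theorem 1(i) also shows that the state $\bar\eta$ of each observer generator satisfies $\|\bar\eta\|\le c\delta$ on $[0,t_a]$. The same bound holds for $v$.

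By (14), the solution set of (11) has the form
$$
\{\zeta:\ \mathcal M_\chi\zeta=\mathcal R_\chi\,\mathrm{col}(x,v,\bar\eta)\},
$$
where $x$, $v$ and $\bar\eta$ are evaluated at the update. The matrices $\mathcal M_\chi$ and $\mathcal R_\chi$ depend only on the true system, the design parameters and $\chi$. If the set is nonempty, its element of least norm is
$$\zeta=\mathcal M_\chi^\dagger\mathcal R_\chi\,\mathrm{col}(x,v,\bar\eta),$$
where $\dagger$ denotes the pseudoinverse. Since $\mathcal P$ is finite,
$$
\|\zeta\|\le c\,(\|x\|+\delta).\tag{16}
$$

Let $V$ be the sum of the norms of $x$, $\rho$, the coefficients of $w$ and the generator state of $z$. Between updates, (3), (7) and (8) give $\dot V\le c(V+\delta)$ almost everywhere. At an update, (16) and (C2) give $V^+\le c(V+\delta)$. There are at most $t_a/h+1$ local updates in $[0,t_a]$. Hence $V\le c\delta$ on this interval, and $\|u\|\le c\delta$ by (7).

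All recorder inputs are now bounded by $c\delta$, and all clocks by $3h$. By (1), the $\phi_k$ are bounded by $c\delta$, and the entries of $\Omega$ outside the clock block by $c(\delta+\delta^2)$. This proves (iii).

For $v\equiv0$, statements (ii) and (iii) give Definition 1 with $\gamma(r)=c(r+r^2)$. ∎

**Remark 2.** Assumption 1 serves only to convert attack-free time into real time. Under any attack signal, the regulated outputs are zero from $6h$ after the network has been available for a total time of $2Dh$. They stay zero even if the network is then lost permanently.

**Remark 3.** The controller of [1] does need an exact model. Take $\dot x=ax+u$, $\dot v=0$ and $e=x-v$, and design that controller for $a=0$. It gives $u=0$ whenever $x=\eta=v$. Hence it cannot maintain $e=0$ if $av\ne0$, however small $a$ is.

### C. Necessity and Optimality

**Theorem 3.** Consider any deterministic causal distributed controller that obtains information about (3)–(4) only through $y_0,\dots,y_N$. It may be designed with full knowledge of the models.

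(i) If it brings every $x_i$ to zero in finite time from all initial states when $v\equiv0$, then Assumption 5 holds.

(ii) Suppose that some agent has $E_i=0$, $\bar F_i=0$ and $F_i\ne0$. If $e_i(t)=0$ for all $t\ge T$, all initial states and all attacks satisfying Assumption 1, then $T>T^*$.

***Proof:*** (i) Modulo the controllable subspace, $x_i$ obeys an autonomous linear equation. A nonzero solution of such an equation never vanishes, so $(A_i,B_i)$ must be controllable.

If $x^0\ne0$ were unobservable, adding $e^{A_it}x^0$ to $x_i$ would turn one closed-loop solution into another. These two solutions cannot both end at zero.

(ii) A single attack on $[0,T^*)$ satisfies Assumption 1. Choose $\bar v$ with $F_i\bar v\neq0$. Compare the runs with $v(0)=0$ and $v(0)=e^{-ST^*}\bar v$, all other initial values being equal.

Before $T^*$, agent $i$ receives no message, and $v$ enters neither its dynamics nor its measurement. Hence $x_i(T^*)$ is the same in both runs. The two values of $e_i(T^*)$ differ by $F_i\bar v$, so one of them is nonzero. ∎

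**Remark 4.** Under Assumptions 1–4, the proposed controller therefore solves the problem whenever any controller of the kind in Theorem 3 does. Given $\nu_d$, $p_d$ and $N$, it meets any prescribed time $T>T^*$ with
$$h=\frac{T-T^*}{2N/\kappa+6}.$$
Under Assumptions 1–5 and the hypothesis of Theorem 3(ii), the achievable settling-time bounds are thus exactly the numbers in $(T^*,\infty)$, whether or not the models are known.

**Remark 5.** Unlike the controller of [1], ours has jumps, reads its neighbors individually, and uses exact zero and rank tests. Its inputs may be very large when $h$ is small. We claim no robustness to noise.

In fact, no controller with the scope of Theorem 2 has a finite gain from measurement noise to the state. Take one agent with $\dot x_1=x_2$, $\dot x_2=u$, $y=x$ and $e=x_2-y_0$. The signal $y_0=\varepsilon e^{-\varepsilon^2t}$ comes from an admissible exosystem. Regulation from time $T$ on forces
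$$x_1(\infty)-x_1(T)=e^{-\varepsilon^2T}/\varepsilon.$$
The same motion occurs if $v\equiv0$ and this signal, of amplitude $\varepsilon$, is measurement noise.

## IV. An Example

Consider the five inverted pendulums of [1, Section IV]. The bounds below are computed from (12), and no simulation is reported.

Let agent $i$ measure only the scalar $y_i=x_{i1}-l_ix_{i3}$, and let the harmonic exosystem transmit only $y_0=v_1+2v_2$. Then $e_i=y_i+y_0$. With cart mass $M_1$, pendulum mass $M_2$, length $l$, friction coefficient $f$ and gravitational acceleration $g$, the transfer function from $u$ to $y$ is
$$
\frac{g-l\lambda^2}{lM_1\Delta(\lambda)},\qquad
\Delta(\lambda)=\lambda^4+\frac f{M_1}\lambda^3-\frac{(M_1+M_2)g}{lM_1}\lambda^2-\frac{fg}{lM_1}\lambda.
$$
Its zeros are $\pm\sqrt{g/l}$, so the agents are non-minimum-phase. At these zeros, $\Delta=-M_2g^2/(l^2M_1)\neq0$. The fourth-order realization is therefore minimal, and Assumption 5 holds.

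For any nonzero exosystem frequency, $(C_0,S)$ is observable and no eigenvalue of $S$ is a zero of an agent. Hence Assumptions 3–4 hold.

A single controller, with $\bar n=4$, $\bar q=2$ and $G_i=H_i=1$, thus works for all positive masses and lengths, all friction and disturbance coefficients, and all nonzero frequencies. For the values $\nu_d=0.2$ and $p_d=4.9$ used in [1], and $D\le5$,
$$T^*\approx0.2513\ \text{s},\qquad t_a\le0.2513+18.57\,h.$$
This gives $t_a<2.11$ s for $h=0.1$ and $t_a<0.44$ s for $h=0.01$. The bound reported in [1], for its chosen gains and with exact models and state feedback, is $149.248$ s. The comparison concerns guaranteed times only, not control effort.

## V. Conclusions

Under Assumptions 1–5 and with exact measurements, resilient fixed-time COR of linear MASs requires no system models, state measurements or gain conditions. One hybrid controller serves all systems within the given order bounds, and its settling time approaches the worst-case limit imposed by the attacker. Noisy measurements with prior parameter bounds, and constraints on the inputs, are not treated here.

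## Appendix A: Several Technical Lemmas

**Lemma 2.** Suppose that an agent (3)–(4), with $n\le\bar n$ and $q\le\bar q$, receives $u=u_f+\rho\psi$ on an interval, where $\rho\neq0$ and $u_f$ has order at most $\bar q$. Then there are a monic polynomial $a$ of degree $\bar n+\bar q$ and a polynomial matrix $\Lambda$ of lower degree with $a(\partial)y=\Lambda(\partial)u$. Every such pair satisfies
$$\Lambda(\lambda)/a(\lambda)=P(\lambda):=\bar C(\lambda I-A)^{-1}B.$$

***Proof:*** The system with state $(x,v)$ has characteristic polynomial $\chi_A\chi_S$ and transfer function $P$. By the Cayley–Hamilton theorem, one admissible pair is
$$a^*=\lambda^{\bar n+\bar q-n-q}\chi_A\chi_S,\qquad\Lambda^*=a^*P.$$

For any other pair, eliminating $y$ gives $(a\Lambda^*-a^*\Lambda)(\partial)u=0$. Let $\chi_f$ be a monic annihilator of $u_f$ of degree at most $\bar q$, and put $R=\chi_f\,(a\Lambda^*-a^*\Lambda)$. Then $R(\partial)\psi=0$ and $\deg R\le K-1$.

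The functions $\partial^ks^{jK-1}$, for $0\le k\le K-1$ and $1\le j\le m$, are nonzero monomials of distinct degrees. They are linearly independent, so $R=0$. Hence $\Lambda/a=\Lambda^*/a^*$. ∎

Steering by polynomial inputs is classical [18]. We prove the version needed here.

**Lemma 3.** Let $(A,B)$ be controllable, with order $n\le\bar n$. The map
$$w\mapsto\int_0^he^{A(h-s)}Bw(s)\,ds$$
sends the vector polynomials of degree below $2\bar n$ onto $\mathbb R^n$.

***Proof:*** Otherwise there is $\beta\ne0$ such that every component of $B^Te^{A^T(h-s)}\beta$ is orthogonal on $[0,h]$ to all polynomials of degree below $2n$. By controllability, some component $f$ is nonzero. It satisfies $p(\partial)f=0$ for a monic $p$ of degree $n$.

Let $j\le n-1$ be the least index with $f^{(j)}(0)\ne0$, and put $\varphi(s)=s^{n-1-j}(h-s)^n$. Integrate the identity $\int_0^h\varphi\,p(\partial)f\,ds=0$ by parts. The resulting integral $\int_0^hf\,p(-\partial)\varphi\,ds$ is zero by orthogonality.

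The boundary terms are multiples of $\varphi^{(k)}f^{(r)}$ with $k+r\le n-1$. All of them vanish at $h$. At $0$, exactly one is nonzero, namely $\pm\varphi^{(n-1-j)}(0)f^{(j)}(0)$. This is a contradiction. ∎

## Appendix B: Proof of Theorem 1

*Part I: statement (i).*

A generator changes its signal only in (O1). Before each tick, the recorder has run for a positive time. On a final part of that time interval, its input is a single analytic signal, namely the one held by the parent (or $y_0$ if the parent is node $0$).

By Lemma 1(i) and analyticity, an accepted output equals that signal. Its minimal polynomial divides the parent's polynomial, or $\chi_S$ if the parent is node $0$. Induction over the ticks proves (i).

*Part II: statement (ii).*

Let $T_k$ be the first time at which $|\Pi_N(0,t)|=kh$, so that $T_0=0$. We may assume that $T_{2D}$ is finite. The $k$th tick of agent $i$ occurs when $|\Pi_N(0,t)|$ first reaches $kh-\sigma_i(0)$. It therefore lies in $(T_{k-1},T_k]$.

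*Step 1: hop counts.* We claim that, for $t\ge T_k$,
$$
d_i=D_i\ \text{ if }D_i\le k,\qquad d_i\ge k+1\ \text{ if }D_i\ge k+1.\tag{17}
$$
This holds for $k=0$. Assume it for $k$, and consider any tick of agent $i$ after $T_k$. Every $j\in\mathcal N_i$ has $D_j\ge D_i-1$, with equality for at least one $j$.

If $D_i\le k+1$, the neighbors at distance $D_i-1$ have hop count $D_i-1$, and all others have hop count at least $D_i$. The agent thus selects a parent at distance $D_i-1$ and sets $d_i=D_i$.

If $D_i\ge k+2$, all its neighbors have hop count at least $k+1$, so it sets $d_i\ge k+2$.

Every agent ticks in $(T_k,T_{k+1}]$, which proves (17) for $k+1$.

*Step 2: signals.* We show by induction that every node at distance $k$ outputs $y_0$ from $T_{2k}$ on. This is true for $k=0$.

Let $D_i=k\ge1$. Since $T_{2k-2}\ge T_{k-1}$, Step 1 shows that at every tick after $T_{2k-2}$, agent $i$ selects a parent at distance $k-1$. That parent outputs $y_0$ by the induction hypothesis.

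The first such tick occurs by $T_{2k-1}$ and clears the recorder, which thereafter receives only $y_0$. At every later tick, the recorder has run for a positive time since it was last cleared, either by a tick or by an attack. Since $y_0$ has order at most $\bar q$, Lemma 1 shows that the recorder accepts and returns $y_0$. Hence agent $i$ holds $y_0$, with its minimal polynomial, from $T_{2k}$ on.

Finally, Assumption 1 gives $T_{2D}\le T^*+2Dh/\kappa=t_o$. ∎
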